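\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[numbers]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Us}{U^*_\varepsilon}
\newcommand{\Ys}{Y^*_\varepsilon}
\newcommand{\hP}{\widehat P}
\newcommand{\norm}[1]{\|#1\|}
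\numberwithin{equation}{section}

\title{An Elementary Proof of the Central Limit Theorem for\\
Two-Time-Scale Approximate Distributionally Robust RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-Variance Stochastic Approximation (MVSA) is a one-sample, two-time-scale algorithm for approximate distributionally robust reinforcement learning. Wang and Zhang proved that it converges almost surely, and deduced a joint central limit theorem for its slow and fast iterates from the general theory of Mokkadem and Pelletier. We give a short, self-contained proof of the whole theorem that uses no martingale theory. The proof compares the fast iterate with the moments of the current value function under a weighted empirical transition kernel. The sampling noise cancels exactly from the recursion for their difference. After one application of Hoeffding's inequality, a deterministic argument reduces both errors to weighted sums of i.i.d.\ vectors, and the Lindeberg--Feller theorem applies. The same proof covers step sizes that are specified only up to asymptotic equivalence.
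\end{abstract}

\section{Introduction}

We study model-free learning in a discounted Markov decision process (MDP) whose transition kernel is uncertain. When the uncertainty is a Kullback--Leibler ball of small radius $\delta$ around a nominal kernel $P_0$, \citet{WZ} replace the robust Bellman equation by its first-order approximation
\[
U(z)=r(z)+\gamma\,\E_{P_0(\cdot|z)}\big[v[U](X)\big]-\gamma\sqrt{2\delta\,\var_{P_0(\cdot|z)}\big(v[U](X)\big)}.
\]
Here $z$ is a state-action pair and $v[U]$ is the maximum of $U$ over actions. Their algorithm, Mean-Variance Stochastic Approximation (MVSA), tracks the first two moments of $v[U](X)$ with step sizes of order $n^{-\tau}$, where $1/2<\tau<1$, and moves $U$ with step sizes of order $n^{-1}$. Their main result \citep[Theorem 3]{WZ} is that the iterates converge almost surely, and that the slow and fast errors, multiplied by $n^{1/2}$ and $n^{\tau/2}$, converge jointly to independent Gaussian vectors.

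The proof in \citep{WZ}, which is the only one we know of, has two parts. Convergence comes from the Robbins--Siegmund almost-supermartingale theorem. The central limit theorem (CLT) comes from checking the hypotheses of \citet[Theorem 1]{MP}, and that theorem carries the main difficulty. The fast error, of size $n^{-\tau/2}$, drives the slow iterate, which in turn changes both the target and the noise of the fast iterate. This loop has to be controlled to accuracy $o(n^{-1/2})$. To do so, \citep{MP} splits each iterate into three sequences, uses weak and almost sure limit theorems for the martingale parts, and bounds the other parts by two nested rounds of successively improved estimates.

We show that one identity makes this machinery unnecessary for MVSA. Let $\hP_n$ be the average of the observed transitions, weighted by the fast step sizes. It is a weighted sum of i.i.d.\ matrices and does not involve the iterates. Compare the fast iterate with the moments of the \emph{current} value function under $\hP_n$. A new sample changes these two quantities by the same random term, so their difference grows only when the slow iterate moves; see \eqref{eq:identity}.

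The proof then has three steps. First, the identity and the contraction property give convergence on every sample path along which $\hP_n\to P_0$. Second, the same inequalities show that the difference above is $o(n^{-1/2})$. A Taylor expansion then leaves a triangular linear recursion with i.i.d.\ noise, in which the slow variable no longer acts on the fast one. Third, we compute the covariance of this recursion and apply the Lindeberg--Feller theorem. Hoeffding's inequality and the Lindeberg--Feller theorem, both for bounded independent variables, are the only substantial results we quote. We use no lemma of \citep{WZ} and no limit theorem from stochastic approximation (SA).

\subsection{Literature Review}

\paragraph{Distributionally robust reinforcement learning.}
Dynamic programming for robust MDPs is developed in \citep{Iyengar,Nilim}, and the expansion behind the approximate equation is due to \citet{Lam}. Model-free methods for the exact robust equation include \citep{Liang,WangVR}. The approximate operator, the MVSA algorithm, the theorem we reprove and its covariance formulas all come from \citep{WZ}. We also keep the elementary observations of that paper, and include their short proofs: the contraction property, the boundedness of the iterates, the reading of the slow update as a perturbed contraction, and the bound on the Jacobian by the contraction modulus.

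\paragraph{Stochastic approximation.}
Two-time-scale SA goes back to \citet{Borkar}. \citet{KT} treat linear recursions through their covariance recursions, and our last step is a triangular instance of such a calculation. Nonlinear CLTs are proved in \citep{MP} and, for Markovian noise, in \citep{Hu}. \citet{Han} obtain functional CLTs from moment bounds and a decoupling auxiliary sequence. These results apply to far more general recursions than ours.

Several of our devices have precedents. Reading step-size weights as transition probabilities underlies the action-replay process of \citet{WD}. Subtracting an averaged noise sequence is a standard technique \citep{Tsitsiklis}, used on two time scales in \citep{Chandak,Singh}. \citet{WFL} bound the error of a moving average by a noise sum and the displacement of the slow iterate. In these arguments the averaged noise is evaluated along the past iterates. We average the transitions first and evaluate at the current iterate afterwards, which is why independent sums suffice. Adding the fast and slow errors into one quantity is familiar from \citep{Doan,CHB}, and our scalar recursion lemma is a version of that of \citet{Chung}.

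\section{Approximate Robust Bellman Equation}

Let $\cS$ and $\cA$ be finite state and action spaces, $\cZ=\cS\times\cA$ and $d=|\cZ|$. A \emph{kernel} is a $\cZ\times\cS$ matrix whose rows are probability vectors. Fix a nominal kernel $P_0$, a reward $r\in\R^d$, a discount factor $\gamma\in(0,1)$, a radius $\delta\ge0$ and a safety parameter $\eps\ge0$. The symbol $\norm{\cdot}$ denotes the supremum norm of a vector and the induced norm of a matrix, so kernels have norm one. Products, quotients, roots and inequalities of vectors are taken coordinatewise.

For $U\in\R^d$, put $v[U](s)=\max_{a'\in\cA}U(s,a')$. For any real $\cZ\times\cS$ matrix $P$, and for $m,g\in\R^d$ with $g-m^2+\eps\ge0$, define
\[
M(P,U):=\big(Pv[U],\,P(v[U]^2)\big)\in\R^{2d},\qquad
F(m,g):=r+\gamma m-\gamma\sqrt{2\delta}\sqrt{g-m^2+\eps}.
\]
The moment map $M$ is linear in $P$.

\begin{definition}
The stabilized approximate Bellman operator is $\cR_\eps[U]:=F(M(P_0,U))$.
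\end{definition}

\begin{assumption}\label{ass:L}
$L:=\gamma(1+\sqrt{2\delta})<1$.
\end{assumption}

\begin{proposition}[\citep{WZ}]\label{prop:contraction}
Let Assumption~\ref{ass:L} hold. For each $\eps\ge0$, the map $\cR_\eps$ is $L$-Lipschitz and has exactly one fixed point $\Us$. With $U^*:=U^*_0$,
\begin{equation}\label{eq:bias}
\norm{U^*-\Us}\le\frac{\gamma\sqrt{2\delta\eps}}{1-L}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:contraction}.

\section{A Two-Time-Scale Algorithm and Its Empirical Kernel}

\subsection{Mean-Variance Stochastic Approximation}

Let $X_n(z)\sim P_0(\cdot|z)$ be independent over $n\ge2$ and $z\in\cZ$. Record the samples of round $n$ as the kernel $J_n(s|z):=\mathbf 1\{X_n(z)=s\}$. The $J_n$ are i.i.d.\ with mean $P_0$, and the two coordinates of $M(J_n,U)$ at $z$ are $v[U](X_n(z))$ and its square. Writing $Y_n=(m_n,g_n)$ for the fast iterate, MVSA \citep[Algorithm 1]{WZ} starts from $U_1=0$, $m_1=0$, $g_1=1$ and sets
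\begin{equation}\label{eq:mvsa}
\begin{aligned}
U_{n+1}&=(1-\alpha_n)U_n+\alpha_nF(Y_n),\\
Y_{n+1}&=(1-\beta_n)Y_n+\beta_nM(J_{n+1},U_n).
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:steps}
The step sizes $\alpha_n,\beta_n\in(0,1]$ are deterministic, and
\[
n\alpha_n\to a\in\Big(\frac1{2(1-L)},\infty\Big),\qquad n^\tau\beta_n\to b\in(0,\infty),\qquad \frac12<\tau<1.
\]
\end{assumption}

This includes the step sizes of \citep{WZ}, namely $\alpha_n=a/(n+a)$ and $\beta_n=b/(n+a)^\tau$ with $a$ an integer and $b\le(1+a)^\tau$. That paper anticipates, without proof, that only the asymptotics of the step sizes matter.

\subsection{The Weighted Empirical Kernel}

For the analysis only, define the kernels $\hP_n$ and the \emph{lag} $\Delta_n$ by
\[
\hP_1:=P_0,\qquad \hP_{n+1}:=(1-\beta_n)\hP_n+\beta_nJ_{n+1},\qquad \Delta_n:=Y_n-M(\hP_n,U_n).
\]
By linearity, $M(\hP_{n+1},U_n)=(1-\beta_n)M(\hP_n,U_n)+\beta_nM(J_{n+1},U_n)$. Subtracting this from the fast update cancels the sampled term and gives
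\begin{equation}\label{eq:identity}
\Delta_{n+1}=(1-\beta_n)\Delta_n+M(\hP_{n+1},U_n)-M(\hP_{n+1},U_{n+1}).
\end{equation}
Thus the lag contracts at the fast rate, and its input is no larger than a constant times the slow increment.

\section{Convergence and Central Limit Theorem}

Put $\Ys=(m^*_\eps,g^*_\eps):=M(P_0,\Us)$ and $\sigma^*_\eps:=\sqrt{g^*_\eps-(m^*_\eps)^2+\eps}$. The next condition is Assumption 3 of \citep{WZ}. Its first half is automatic when $\eps>0$.

\begin{assumption}\label{ass:greedy}
Every coordinate of $\sigma^*_\eps$ is positive, and for every $s\in\cS$ the function $\Us(s,\cdot)$ has a single maximizer $\pi^*(s)$.
\end{assumption}

\begin{theorem}[{cf.\ \citep[Theorem 3]{WZ}}]\label{thm:main}
Let Assumptions~\ref{ass:L} and~\ref{ass:steps} hold.
\begin{enumerate}
\item[(i)] Almost surely $(U_n,m_n,g_n)\to(\Us,m^*_\eps,g^*_\eps)$, and the limit satisfies \eqref{eq:bias}.
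\item[(ii)] Under Assumption~\ref{ass:greedy} as well, with the matrices of Section~\ref{sec:cov},
\[
\begin{bmatrix}\sqrt n\,(U_n-\Us)\\[2pt] n^{\tau/2}(Y_n-\Ys)\end{bmatrix}
\Rightarrow
\cN\left(0,\begin{bmatrix}a\Sigma_U&0\\0&b\Sigma_{(m,g)}\end{bmatrix}\right).
\]
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Covariance}\label{sec:cov}

\paragraph{Covariance for the fast iterates.}
The vectors $\xi_n:=M(J_n-P_0,\Us)$ are i.i.d., bounded and centered. Let $Z(z)=v[\Us](X_2(z))$, and put $V(z)=\var(Z(z))$, $C(z)=\cov(Z(z),Z(z)^2)$ and $W(z)=\var(Z(z)^2)$. By independence across $z$,
\[
\Gamma:=\cov(\xi_n)=\begin{bmatrix}\diag(V)&\diag(C)\\ \diag(C)&\diag(W)\end{bmatrix}.
\]
We set $\Sigma_{(m,g)}:=\Gamma/2$.

\paragraph{Covariance for the slow iterate.}
Under Assumption~\ref{ass:greedy}, $F$ is smooth near $\Ys$. Also $v[U](s)=U(s,\pi^*(s))$ for $U$ near $\Us$, so $M(P_0,\cdot)$ is a polynomial there. Hence the matrices
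\[
A:=\nabla F(\Ys),\qquad H:=\nabla\cR_\eps[\Us]-I,\qquad \Gamma_U:=A\Gamma A^\top
\]
are well defined. Differentiation gives $A=[\diag(A_m)\ \ \diag(A_g)]$, where $A_m=\gamma(1+\sqrt{2\delta}\,m^*_\eps/\sigma^*_\eps)$ and $A_g=-\gamma\sqrt{2\delta}/(2\sigma^*_\eps)$. For $z'=(s',a')$ we obtain
\begin{align*}
(I+H)(z,z')&=\big(A_m(z)+2A_g(z)\Us(z')\big)P_0(s'|z)\mathbf 1\{a'=\pi^*(s')\},\\
\Gamma_U&=\diag\big(A_m^2V+2A_mA_gC+A_g^2W\big),
\end{align*}
which are the matrices of \citep[Section 5.1]{WZ}.

Since $\cR_\eps$ is $L$-Lipschitz, $\norm{I+H}\le L$, and so $\norm{e^{tH}}\le e^{-(1-L)t}$ for $t\ge0$. As $1-L>1/(2a)$, the integrand in
\[
\Sigma_U:=\int_0^\infty e^{t(H+I/(2a))}\,\Gamma_U\,e^{t(H+I/(2a))^\top}\,dt
\]
decays exponentially. Integrating its derivative gives the Lyapunov equation
\begin{equation}\label{eq:lyap}
H\Sigma_U+\Sigma_UH^\top+a^{-1}\Sigma_U+\Gamma_U=0.
\end{equation}

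\subsection{Linear Representation}

We derive the CLT from an almost sure approximation. Put $T_n:=I+\alpha_nH$, and define $S_1=0$, $w_1=0$ and
\begin{equation}\label{eq:linear}
S_{n+1}=T_nS_n+\alpha_nAw_n,\qquad w_{n+1}=(1-\beta_n)w_n+\beta_n\xi_{n+1}.
\end{equation}
Both $S_n$ and $w_n$ are linear in $\xi_2,\dots,\xi_n$ with deterministic coefficients. Comparing recursions shows that $w_n=M(\hP_n-P_0,\Us)$.

\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{ass:L}--\ref{ass:greedy}, almost surely
\[
U_n-\Us=S_n+o(n^{-1/2}),\qquad Y_n-M(P_0,U_n)=w_n+o(n^{-1/2}).
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:linear} are proved in Appendix~\ref{app:main}.

\section{Conclusion}

The limit theory of MVSA reduces to that of a weighted empirical kernel. Identity \eqref{eq:identity} makes the reduction pathwise, so convergence and the joint CLT follow from classical facts about independent variables. The argument relies on two features of the algorithm: the fast update is a moving average of a function linear in the sampled kernel, and the slow update draws no samples of its own. It therefore does not replace the general theorem of \citep{MP}. Like \citep{WZ}, it assumes synchronous sampling from a generative model.

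\newpage
\appendix
\appendixpage

\section{Proof of Proposition~\ref{prop:contraction}}\label{app:contraction}

The maps $U\mapsto v[U]$ and $t\mapsto\sqrt{t^2+\eps}$ are $1$-Lipschitz. So are the mean and the standard deviation under $P_0(\cdot|z)$, the latter because it is a seminorm dominated by the supremum norm. Hence $\cR_\eps$ is Lipschitz with constant $\gamma+\gamma\sqrt{2\delta}=L$, and Banach's theorem gives the unique fixed point. Since $0\le\sqrt{t^2+\eps}-t\le\sqrt\eps$ for $t\ge0$,
\[
\norm{U^*-\Us}\le\norm{\cR_0[U^*]-\cR_\eps[U^*]}+\norm{\cR_\eps[U^*]-\cR_\eps[\Us]}
\le\gamma\sqrt{2\delta\eps}+L\norm{U^*-\Us},
\]
which gives \eqref{eq:bias}.\qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}}\label{app:main}

We use two elementary lemmas, proved in Appendix~\ref{app:aux}. Neither involves the iterates.

\begin{lemma}\label{lem:scalar}
Let $p\ge0$ and $h_n\in(0,1]$ satisfy $\liminf_n nh_n>p$. If $x_n\ge0$ and
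\[
x_{n+1}\le(1-h_n)x_n+o(h_nn^{-p})
\]
for all large $n$, then $x_n=o(n^{-p})$.
\end{lemma}

By Assumption~\ref{ass:steps}, the lemma applies to $h_n=\beta_n$ for every $p\ge0$, and to $h_n=(1-L)\alpha_n$ for $0\le p\le1/2$.

Next, let $q_{nk}:=\beta_k\prod_{k<j<n}(1-\beta_j)$ for $1\le k<n$, and $q_{nk}:=0$ for $k\ge n$. Then
\begin{equation}\label{eq:unroll}
\hP_n-P_0=\sum_{k<n}q_{nk}(J_{k+1}-P_0),\qquad w_n=\sum_{k<n}q_{nk}\xi_{k+1}.
\end{equation}

\begin{lemma}\label{lem:kernel}
We have $\max_kq_{nk}=O(n^{-\tau})$. For each $\rho<\tau/2$, almost surely $\norm{\hP_n-P_0}=o(n^{-\rho})$.
\end{lemma}

From now on,
\[
\rho:=\max\{1/4,\ \tau-1/2\}.
\]
Because $1/2<\tau<1$, we have $\rho<\tau/2<1/2$. In Sections~\ref{app:as} and~\ref{app:linear} we fix a sample path on which $\norm{\hP_n-P_0}=o(n^{-\rho})$ and argue deterministically. We write
\[
u_n:=U_n-\Us,\qquad e_n:=Y_n-M(P_0,U_n),\qquad \eta_n:=F(Y_n)-F(M(P_0,U_n)).
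\]

\subsection{Proof of Almost Sure Convergence}\label{app:as}

\paragraph{Boundedness.}
Let
\[
B:=\max\Big\{1,\ \frac{\norm r+\gamma\sqrt{2\delta\eps}}{1-L}\Big\},\qquad \cK:=\{(m,g):m^2\le g\le B^2\}.
\]
The set $\cK$ is compact and convex, and contains $Y_1$. If $\norm U\le B$ and $P$ is a kernel, then $M(P,U)\in\cK$ by Jensen's inequality. If $Y\in\cK$, then $\norm{F(Y)}\le\norm r+LB+\gamma\sqrt{2\delta\eps}\le B$. The updates \eqref{eq:mvsa} are convex combinations, so by induction they are well defined, with $\norm{U_n}\le B$ and $Y_n\in\cK$. The same two facts show that $\cR_\eps$ preserves the ball of radius $B$, so $\norm{\Us}\le B$. For $U,U'$ in this ball and any real matrix $P$, factoring a difference of squares gives
\begin{equation}\label{eq:lip}
\norm{M(P,U)-M(P,U')}\le2B\,\norm P\,\norm{U-U'}.
\end{equation}

\paragraph{The fast iterate.}
Identity \eqref{eq:identity} and \eqref{eq:lip} give
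\begin{equation}\label{eq:lag}
\norm{\Delta_{n+1}}\le(1-\beta_n)\norm{\Delta_n}+2B\norm{U_{n+1}-U_n}.
\end{equation}
Since $\norm{U_{n+1}-U_n}\le2B\alpha_n=o(\beta_n)$, Lemma~\ref{lem:scalar} with $p=0$ shows that $\Delta_n\to0$. As $U_n$ is bounded,
\begin{equation}\label{eq:track}
e_n=\Delta_n+M(\hP_n-P_0,U_n)=\Delta_n+o(n^{-\rho}).
\end{equation}
Thus $e_n\to0$. The map $F$ is uniformly continuous on $\cK$, also when $\eps=0$, so $\eta_n\to0$.

\paragraph{The slow iterate.}
The slow update is $U_{n+1}=(1-\alpha_n)U_n+\alpha_n(\cR_\eps[U_n]+\eta_n)$, and $\norm{\cR_\eps[U_n]-\Us}\le L\norm{u_n}$. Therefore
\begin{align}
\norm{u_{n+1}}&\le\big(1-(1-L)\alpha_n\big)\norm{u_n}+\alpha_n\norm{\eta_n},\label{eq:slow}\\
\norm{U_{n+1}-U_n}&\le\alpha_n\big(2\norm{u_n}+\norm{\eta_n}\big).\label{eq:increment}
\end{align}
Lemma~\ref{lem:scalar} with $p=0$, applied to \eqref{eq:slow}, gives $u_n\to0$. Then $Y_n=M(P_0,U_n)+e_n\to\Ys$. Together with Proposition~\ref{prop:contraction}, this proves Theorem~\ref{thm:main}(i).\qed

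\subsection{Proof of the Linear Representation}\label{app:linear}

\paragraph{The lag is negligible.}
Under Assumption~\ref{ass:greedy}, $F$ is Lipschitz near $\Ys$. By part (i) and \eqref{eq:track}, there is a constant $c$ such that, for large $n$,
\begin{equation}\label{eq:eta}
\norm{\eta_n}\le c\norm{e_n}\le c\norm{\Delta_n}+o(n^{-\rho}).
\end{equation}
Define $\lambda>0$ by $1-L-4B\lambda=1/(2a)$, and let $x_n:=\norm{u_n}+\lambda\norm{\Delta_n}$. Add $\lambda$ times \eqref{eq:lag} to \eqref{eq:slow} and use \eqref{eq:increment}. For large $n$,
\begin{align*}
x_{n+1}&\le\Big(1-\frac{\alpha_n}{2a}\Big)\norm{u_n}+(1-\beta_n)\lambda\norm{\Delta_n}+(1+2B\lambda)\alpha_n\norm{\eta_n}\\
&\le\Big(1-\frac{\alpha_n}{2a}\Big)x_n+o(\alpha_nn^{-\rho}),
\end{align*}
where the second line uses \eqref{eq:eta} and $\alpha_n=o(\beta_n)$. Since $n\alpha_n/(2a)\to1/2>\rho$, Lemma~\ref{lem:scalar} gives $x_n=o(n^{-\rho})$. By \eqref{eq:track} and \eqref{eq:eta},
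\begin{equation}\label{eq:rate}
\norm{u_n}+\norm{e_n}+\norm{\eta_n}=o(n^{-\rho}).
\end{equation}
Now \eqref{eq:increment} gives $\norm{U_{n+1}-U_n}=o(n^{-1-\rho})$, which is $o(\beta_nn^{-1/2})$ because $\rho\ge\tau-1/2$. Applying Lemma~\ref{lem:scalar} to \eqref{eq:lag} with $p=1/2$, we get $\Delta_n=o(n^{-1/2})$.

\paragraph{Linearization.}
By \eqref{eq:lip} and \eqref{eq:rate}, replacing $U_n$ by $\Us$ in $M(\hP_n-P_0,U_n)$ changes it by $o(n^{-2\rho})$, and turns it into $w_n$. Since $2\rho\ge1/2$, the first equality in \eqref{eq:track} becomes
\[
e_n=w_n+o(n^{-1/2}),
\]
which is the second claim of Theorem~\ref{thm:linear}.

The map $(U,e)\mapsto F(M(P_0,U)+e)$ is smooth near $(\Us,0)$. At that point its value is $\Us$ and its partial Jacobians are $I+H$ and $A$. By Taylor's formula and \eqref{eq:rate},
\[
F(Y_n)-\Us=(I+H)u_n+Ae_n+o(n^{-2\rho})=(I+H)u_n+Aw_n+o(n^{-1/2}).
\]
Insert this in the slow update and subtract \eqref{eq:linear}:
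\[
u_{n+1}-S_{n+1}=T_n(u_n-S_n)+o(\alpha_nn^{-1/2}).
\]
Since $T_n=(1-\alpha_n)I+\alpha_n(I+H)$ and $\norm{I+H}\le L$, we have
\begin{equation}\label{eq:T}
\norm{T_n}\le1-(1-L)\alpha_n.
\end{equation}
Lemma~\ref{lem:scalar} with $p=1/2$ gives $u_n-S_n=o(n^{-1/2})$. This proves Theorem~\ref{thm:linear}.\qed

\subsection{Proof of the Asymptotic Normality}

We use the bounded case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV}.

\begin{theorem}[Lindeberg--Feller]\label{thm:LF}
For each $n$, let $(\zeta_{nk})_k$ be finitely many independent centered random vectors in a fixed Euclidean space. Suppose that $\norm{\zeta_{nk}}\le c_n$ for deterministic $c_n\to0$, and that $\sum_k\cov(\zeta_{nk})\to\Sigma$, where $\Sigma$ may be singular. Then $\sum_k\zeta_{nk}\Rightarrow\cN(0,\Sigma)$.
\end{theorem}

We apply it to $(\sqrt n\,S_n,\ n^{\tau/2}w_n)$. The estimates needed for its two hypotheses are all deterministic.

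\paragraph{The summands are small.}
By \eqref{eq:linear} and \eqref{eq:unroll}, $S_n=\sum_{k<n}G_{nk}\xi_{k+1}$, where $G_{1k}=0$ and $G_{n+1,k}=T_nG_{nk}+\alpha_nq_{nk}A$. By \eqref{eq:T} and Lemma~\ref{lem:kernel},
\[
\max_k\norm{G_{n+1,k}}\le\big(1-(1-L)\alpha_n\big)\max_k\norm{G_{nk}}+O(\alpha_nn^{-\tau}).
\]
As $\tau>1/2$, Lemma~\ref{lem:scalar} gives $\sqrt n\max_k\norm{G_{nk}}\to0$. Also $n^{\tau/2}\max_kq_{nk}\to0$. The $\xi_k$ are bounded, so the independent centered vectors
\[
\zeta_{nk}:=\big(\sqrt n\,G_{nk}\xi_{k+1},\ n^{\tau/2}q_{nk}\xi_{k+1}\big),\qquad k<n,
\]
satisfy the first hypothesis of Theorem~\ref{thm:LF}.

\paragraph{The covariance converges.}
Let $\Sigma^{ww}_n=\E[w_nw_n^\top]$, $\Sigma^{Sw}_n=\E[S_nw_n^\top]$ and $\Sigma^{SS}_n=\E[S_nS_n^\top]$. Since $\xi_{n+1}$ is centered and independent of $(S_n,w_n)$, \eqref{eq:linear} gives
\begin{align*}
\Sigma^{ww}_{n+1}&=(1-\beta_n)^2\Sigma^{ww}_n+\beta_n^2\Gamma,\\
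\Sigma^{Sw}_{n+1}&=(1-\beta_n)\big(T_n\Sigma^{Sw}_n+\alpha_nA\Sigma^{ww}_n\big),\\
\Sigma^{SS}_{n+1}&=T_n\Sigma^{SS}_nT_n^\top+\alpha_n\big(T_n\Sigma^{Sw}_nA^\top+A(T_n\Sigma^{Sw}_n)^\top\big)+\alpha_n^2A\Sigma^{ww}_nA^\top.
\end{align*}
We solve these in order. Define remainders by
\begin{equation}\label{eq:ansatz}
\Sigma^{ww}_n=\frac{b}{2n^\tau}\Gamma+D_n,\qquad
\Sigma^{Sw}_n=\frac a{2n}A\Gamma+D'_n,\qquad
\Sigma^{SS}_n=\frac an\Sigma_U+D''_n.
\end{equation}
Write $|D|$ for the largest absolute entry of a matrix $D$, so that $|TD|\le\norm T\,|D|$ and $|TDT^\top|\le\norm T^2|D|$. The first recursion becomes
\[
D_{n+1}=(1-\beta_n)^2D_n+\beta_n(\beta_n-bn^{-\tau})\Gamma+O(n^{-3\tau}+n^{-1-\tau}).
\]
The last two terms are $o(\beta_nn^{-\tau})$, so Lemma~\ref{lem:scalar} gives $|D_n|=o(n^{-\tau})$. With this, the second recursion becomes
\[
D'_{n+1}=(1-\beta_n)T_nD'_n+\frac12\Big(\frac{b\alpha_n}{n^\tau}-\frac{a\beta_n}n\Big)A\Gamma+o(n^{-1-\tau}).
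\]
The last two terms are $o(\beta_nn^{-1})$, so Lemma~\ref{lem:scalar} gives $|D'_n|=o(n^{-1})$. With this and $A\Gamma A^\top=\Gamma_U$, the third recursion becomes
\[
D''_{n+1}=T_nD''_nT_n^\top+\frac{a^2}{n^2}\big(H\Sigma_U+\Sigma_UH^\top+a^{-1}\Sigma_U+\Gamma_U\big)+o(n^{-2}).
\]
The bracket vanishes by \eqref{eq:lyap}. By \eqref{eq:T}, Lemma~\ref{lem:scalar} applies with $p=1$ and $1-h_n=(1-(1-L)\alpha_n)^2$, because $nh_n\to2a(1-L)>1$. Hence $|D''_n|=o(n^{-1})$. As $\tau<1$, \eqref{eq:ansatz} now gives
\[
n\Sigma^{SS}_n\to a\Sigma_U,\qquad n^{(1+\tau)/2}\Sigma^{Sw}_n\to0,\qquad n^\tau\Sigma^{ww}_n\to b\Sigma_{(m,g)}.
\]

\paragraph{Concluding Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:LF}, $(\sqrt n\,S_n,\,n^{\tau/2}w_n)$ converges to the Gaussian law in Theorem~\ref{thm:main}(ii). By Theorem~\ref{thm:linear} and Slutsky's lemma, so does $(\sqrt n\,u_n,\,n^{\tau/2}e_n)$. In particular $\sqrt n\,u_n$ is tight, and \eqref{eq:lip} gives
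\[
n^{\tau/2}\norm{(Y_n-\Ys)-e_n}\le2Bn^{\tau/2}\norm{u_n}\to0\quad\text{in probability}.
\]
We may therefore replace $e_n$ by $Y_n-\Ys$, which proves Theorem~\ref{thm:main}(ii).\qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Since $\liminf_nnh_n>p$, there is $c\in(0,1)$ such that, for large $n$,
\[
(1+1/n)^p(1-h_n)\le(1+1/n)^p-h_n\le1-ch_n.
\]
Thus $y_n:=n^px_n$ satisfies $y_{n+1}\le(1-ch_n)y_n+o(h_n)$. Fix $t>0$. The last term is eventually at most $ch_nt$, and from then on
\[
(y_{n+1}-t)_+\le(1-ch_n)(y_n-t)_+.
\]
As $\sum_nh_n=\infty$, it follows that $\limsup_ny_n\le t$. Letting $t\downarrow0$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $\bar q_n:=\max_kq_{nk}$, so that $\bar q_{n+1}=\max\{(1-\beta_n)\bar q_n,\beta_n\}$. For large $n$ we have $(1+1/n)^\tau(1-\beta_n)\le1$ and $(n+1)^\tau\beta_n\le2b$, and hence $(n+1)^\tau\bar q_{n+1}\le\max\{n^\tau\bar q_n,2b\}$. Therefore $\bar q_n=O(n^{-\tau})$. Since $\sum_kq_{nk}=1-\prod_{j<n}(1-\beta_j)\le1$, we also have $\sum_kq_{nk}^2=O(n^{-\tau})$.

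Hoeffding's inequality \citep[Theorem 2]{Hoeffding} states that, for independent $\chi_k\in[0,1]$, constants $q_k\ge0$ not all zero, and $t>0$,
\[
\mathbb P\Big(\Big|\sum_kq_k(\chi_k-\E\chi_k)\Big|\ge t\Big)\le2\exp\Big(-\frac{2t^2}{\sum_kq_k^2}\Big).
\]
Choose $\rho'\in(\rho,\tau/2)$. By \eqref{eq:unroll}, each entry of $\hP_n-P_0$ exceeds $n^{-\rho'}$ in absolute value with probability at most $2\exp(-cn^{\tau-2\rho'})$, for some $c>0$. These probabilities are summable and there are finitely many entries. The Borel--Cantelli lemma gives $\norm{\hP_n-P_0}=O(n^{-\rho'})=o(n^{-\rho})$ almost surely.\qed

\end{document}
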